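\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Asymptotic Truth Learning under Every Decision Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a social network guess a binary ground truth one at a time, each using a noisy private signal and the guesses of its earlier neighbors. Networks are known in which almost all agents guess correctly under a well-chosen or a random decision ordering. We ask whether a network can do so under \emph{every} ordering. For Bayesian agents the answer is no: every graph has an ordering under which a constant fraction of the agents err in expectation. For agents who follow the majority rule the answer is yes. If an $n$-vertex graph has girth at least $5\log_2\log_2 n$, then for any fixed signal accuracy $q>1/2$ the expected number of mistakes under the worst ordering is within a constant factor of the independence number. This girth is optimal up to a constant factor: there are graphs of girth at least $\frac14\log_2\log_2 n$ and independence number $o(n)$ in which some ordering makes almost everyone repeat the first agent's signal. An \ER{} graph learns under every ordering and every accuracy if and only if its average degree tends to infinity and is $n^{o(1)}$. For each fixed accuracy, we determine the exponent of the largest admissible average degree up to an absolute constant factor.
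\end{abstract}

\section{Introduction}

People who face the same decision usually face it at different times, and those who come later look at what their acquaintances did. Sequential learning models this as follows. There is an unknown bit $\theta$, and each agent has a private signal that equals $\theta$ with probability $q>1/2$. One after another, the agents announce a guess. If everyone hears everyone, two unlucky signals at the start can send the whole population to the wrong answer~\cite{Banerjee,BHW}. If agents hear only their neighbors in a graph, the outcome depends on the graph and on the order of the announcements.

Lu, Chong, Lu and Gao~\cite{LCLG} study when the expected fraction of correct guesses tends to one, a goal they call network-wide asymptotic truth learning. They consider two kinds of agents, Bayesian agents and agents who take a majority vote, and two kinds of orderings, the best one and a uniformly random one. Their examples show how much the ordering matters. Grids, butterflies and preferential attachment graphs all learn under a designed ordering and fail under a random one.

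We consider the remaining case, the worst ordering. Call a family of networks \emph{order-proof} if it achieves asymptotic truth learning under every ordering. This is the guarantee one needs when the timing of decisions is tied to the network in an unknown way, or is set by a party that profits from mistakes. One obstacle is pointed out in~\cite{LCLG}: if an independent set of linear size goes first, its members have only their own signals to go on. Is this the only obstacle? Do order-proof networks exist at all?

There is reason for doubt. Removing large independent sets requires large degrees, and large degrees give an adversary much freedom to spread an early mistake. It turns out that the adversary always wins against Bayesian agents, while majority voters on a locally sparse graph withstand every ordering.

\subsection{Our Contribution}

Let $W(G)$ be the expected number of wrong guesses under the worst ordering of an $n$-vertex graph $G$, and let $\alpha(G)$ be its independence number.

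\smallskip\noindent\textbf{(i) Bayesian model: no order-proof networks.}
Every graph has $W(G)\ge c(1-q)^2n$, for an absolute constant $c>0$ (Theorem~\ref{thm:bayes}).

\smallskip\noindent\textbf{(ii) A sufficient condition under the majority rule.}
Suppose that $G$ has girth at least $5\log_2\log_2 n$, or that its small subgraphs have only slightly more edges than vertices. Then under every ordering, an agent with $k$ earlier neighbors errs with probability at most $2e^{-\Omega(k)}+1/n$. It follows that $W(G)=\Theta(\alpha(G))$, so on these graphs the obstacle from~\cite{LCLG} is the only one (Theorem~\ref{thm:main}). This holds for every fixed $q>1/2$, with no assumption on degrees or expansion.

\smallskip\noindent\textbf{(iii) The required girth is $\Theta(\log\log n)$.}
Girth tending to infinity is not enough. We construct graphs with girth at least $\frac14\log_2\log_2 n$ and $\alpha(G)=o(n)$ on which some ordering reduces the learning rate of the majority rule to $q+o(1)$, the rate of the empty graph (Theorem~\ref{thm:girth}).

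\smallskip\noindent\textbf{(iv) Characterization of the \ER{} model.}
Under the majority rule, $G(n,p)$ is order-proof for all $q>1/2$ exactly when $d=np$ tends to infinity and is $n^{o(1)}$. The worst ordering then produces $\Theta(n\ln d/d)$ mistakes. For a fixed $q$, the graph stays order-proof up to a polynomial degree, whose exponent is of order $1/\ln\frac{2}{2q-1}$ (Section~\ref{sec:er}).

\subsection{Related Work}

Earlier positive results restrict the ordering. In~\cite{ADLO}, and in the recent constructions for bounded signals in~\cite{Det,Comment}, the ordering is part of the network. In~\cite{LCLG} it is chosen to suit the graph. In particular, that paper shows that $G(n,p)$ with $1\ll np\ll n$ has a good ordering for Bayesian agents, and it leaves the majority rule on sparse graphs for future work. Finding the best ordering is NP-hard in both models~\cite{UWG}.

For random orderings, Bahar, Arieli, Smorodinsky and Tennenholtz~\cite{BAST} show that unbalanced complete bipartite graphs learn. They also allow an adversarial ordering, but they relabel the agents at random, so their adversary does not know the realized graph. Ours does. Arieli, Sandomirskiy and Smorodinsky~\cite{ASS} show that Bayesian agents learn on expanders of large girth, and the use of large girth in this problem goes back to them. Their proof rests on the fact that under a random ordering an agent is unlikely to be influenced by anyone far away. This fails for general orderings, where chains of influence can be far longer than the girth. Guo, Xiong and Gao~\cite{GXG} let an adversary modify the graph while the ordering stays random. Wan, Xia, Li and Moscibroda~\cite{WXLM} bound the number of mistakes on $G(n,p)$ when the ordering is independent of the edges. Majority dynamics with repeated updates, synchronous or random, are studied in~\cite{MNT,FILW}.

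The closest work on hostile orderings is by Chierichetti, Kleinberg and Panconesi~\cite{CKP}, whose threshold model contains the majority rule. On every graph, they obtain a linear expected number of decisions for a prescribed option, by choosing each agent after seeing the earlier decisions. Our results show that this adaptivity cannot be removed, and that it can be worth a factor of $n^{\Omega(1)}$ (Corollary~\ref{cor:gap}).

Analyzing local votes on a graph of large girth as if it were a tree is an idea of Gallager~\cite{Gallager}. That analysis applies for a number of rounds proportional to the girth. The main step in our proof is a tree bound that remains valid at any depth.

\section{Models and Problem Definition}

We use the model of~\cite{LCLG}. The agents are the vertices of a simple undirected graph $G=(V,E)$ with $|V|=n$. The ground truth $\theta$ is uniform on $\{0,1\}$. Given $\theta$, the private signals $s_v\in\{0,1\}$ are independent, and each equals $\theta$ with a fixed probability $q\in(\frac12,1)$. A decision ordering $\sigma$ is a permutation of $V$. It may depend on $G$ and $q$, and it is fixed before $\theta$ and the signals are drawn. At its turn, agent $v$ sees $s_v$ and the actions of its earlier neighbors, and takes an action $a_v\in\{0,1\}$ by one of two rules.

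\begin{itemize}
\item \emph{Bayesian model:} the agent knows $G$, $\sigma$ and the rules of the model, and takes the more probable value of $\theta$ given what it sees.
\item \emph{Majority rule:} the agent takes the more frequent value among its own signal and the actions it sees.
\end{itemize}

In case of a tie, the agent tosses an independent coin. It takes the action $s_v$ with probability $\tau$ and the other action otherwise. Our theorems hold for every fixed $\tau\in[\frac12,1]$. This covers both usual conventions, a fair coin and trusting one's own signal.

Write $\ell(v)=\PP(a_v=\theta)$ and $L_\sigma(G)=\frac1n\sum_v\ell(v)$ for the learning rates of an agent and of the network, and put
\[
W(G)=\max_\sigma\sum_{v\in V}\PP(a_v\ne\theta)=n\Bigl(1-\min_\sigma L_\sigma(G)\Bigr).
\]
A family of graphs is \emph{order-proof} if $W(G)/n\to0$ as $n\to\infty$. For random graphs we require convergence in probability, with the maximum taken after the graph is drawn.

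The girth of a graph is the length of its shortest cycle. We write $N(v)$ for the set of neighbors of $v$, and $N[P]$ for a vertex set $P$ together with all its neighbors. An event holds with high probability if its probability tends to one.

\section{Challenges of Order-Proof Learning}\label{sec:challenges}

We begin with what an adversary can do. Two attacks are known.

\begin{itemize}
\item \textbf{Independent sets}~\cite{LCLG}: If a maximum independent set goes first, its members follow their signals. So in both models
\begin{equation}\label{eq:alpha}
W(G)\ge(1-q)\,\alpha(G).
\end{equation}

\item \textbf{Adaptive scheduling}~\cite{CKP}: Suppose, outside our model, that the adversary sees which agents have erred before it picks the next one. Against the majority rule with $\tau=1$ it can then force $(1-q)^2n$ expected mistakes on any graph. We recall the argument. Take a maximal induced forest $F$, and schedule it so that each vertex has at most one earlier neighbor in $F$. Every vertex outside $F$ has at least two neighbors in $F$. If the first two both err, schedule it immediately after the second, and otherwise leave it to the end. The inserted agents see only mistakes, at least two of them, so they err. An agent in $F$ therefore sees at most one correct action, and errs whenever its signal is wrong. Hence every agent errs with probability at least $(1-q)^2$.
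\end{itemize}

So an order-proof family must have $\alpha(G)=o(n)$, and it matters that the ordering is fixed in advance. We now give two attacks that use fixed orderings and need no large independent set.

\subsection{Bayesian agents on any graph}

\begin{theorem}\label{thm:bayes}
Under the Bayesian model, every graph $G$ on $n$ vertices satisfies
\[
W(G)\ge\frac{(1-q)^2}{10600}\,n.
\]
In particular, no family of graphs is order-proof.
\end{theorem}

The proof is in Appendix~\ref{app:challenges}. It turns the propagation step of~\cite{LCLG} against the network. A Bayesian agent who sees only copies of one action repeats it as soon as that action is more accurate than a private signal, however slightly. (The same effect drives an example in~\cite[Section~3.1]{GXG}.) The adversary builds such an action from at most four signals and spreads it. The work lies in showing that every graph has room for this, or for one of two simpler attacks.

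\subsection{Majority rule on graphs of girth $\frac14\log_2\log_2 n$}

A majority voter needs at least two wrong neighbors to outvote a correct signal, so mistakes are harder to spread in a graph without short cycles. Still, a large enough network gives the adversary many attempts.

\begin{theorem}\label{thm:girth}
There is an infinite family of graphs, each with an ordering $\sigma$, in which a member $G$ with $n$ vertices has girth at least $\frac14\log_2\log_2 n$ and $\alpha(G)=o(n)$, and the following holds for every fixed $q$. Under the majority rule, with high probability all but $o(n)$ agents repeat the signal of the first agent. In particular, $L_\sigma(G)\to q$.
\end{theorem}

In the construction, the first agent repeatedly disturbs a long chain of small layers. Each attempt converts a whole layer to its opinion with tiny probability, and a conversion is permanent. The proof is in Appendix~\ref{app:challenges}.

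\section{Enabling Order-Proof Learning under the Majority Rule}\label{sec:main}

All agents in this section follow the majority rule. We first prove a sufficient condition, and then apply it to graphs of large girth and to \ER{} graphs. Put
\[
\beta=\min\Bigl\{2q-1,\ \frac1{10}\Bigr\},\qquad \eps=\frac1{60\ln(60/\beta)}.
\]

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large in terms of $q$, and let $G$ be a graph on $n$ vertices that satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $G$ has girth at least $5\log_2\log_2 n$;
\item[(b)] every set of $s\le\exp((\ln\ln n)^3)$ vertices spans at most $(1+\eps)s$ edges.
\end{enumerate}
Then under every ordering, every agent $v$ with $k$ earlier neighbors satisfies
\begin{equation}\label{eq:agent}
\PP(a_v\ne\theta)\le 2e^{-\beta^2k/8}+\frac1n.
\end{equation}
Consequently $(1-q)\,\alpha(G)\le W(G)\le 17\beta^{-2}\alpha(G)$.
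\end{theorem}

On a tree, the actions that an agent sees are independent given $\theta$, and \eqref{eq:agent} is a Chernoff bound. In $G$ they may be dependent, and one of them may even influence another along a long path. We find a substitute for independence. Each mistake is bounded from above by a supermartingale that moves only when a nearby agent acts. Supermartingales attached to disjoint sets of agents never move at the same time, so they can be fed into the tree recursion as if they were independent. We then show that distant agents are very unlikely to raise the result by more than a small constant. This gives a local supermartingale for the next agent, and the construction repeats.

\medskip\noindent\textbf{The tree recursion.}
Number the agents $1,\dots,n$ in the order $\sigma$, and direct every edge from its earlier to its later end. Call the resulting acyclic digraph $D$. Let $X_v$ be the indicator of $a_v\ne\theta$. If $v$ has $k$ in-neighbors and $j$ of them err, then $v$ errs with probability
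\[
f_k(j)=\begin{cases}
0 & \text{if } 2j<k-1,\\
\tau(1-q) & \text{if } 2j=k-1,\\
1-q & \text{if } 2j=k,\\
1-\tau q & \text{if } 2j=k+1,\\
1 & \text{if } 2j>k+1.
\end{cases}
\]
We may therefore generate $X_v$ as the indicator of $U_v<f_k(j)$, where the $U_v$ are independent and uniform on $[0,1)$. Since $f_k(j)$ is nondecreasing in $j$ and nonincreasing in $q$, lowering $q$ can only create mistakes. For the upper bounds we thus assume that $q=(1+\beta)/2\le0.55$. Set
\[
\delta=\frac{\beta}{60},\qquad \rho=\frac12-\frac\beta4,\qquad \rho_0=\rho-6\delta,\qquad
r=\lceil1.2\log_2\log_2 n\rceil,\qquad K=\lceil32\beta^{-2}\ln n\rceil.
\]
Let $g_k(y_1,\dots,y_k)$ be the expectation of $f_k(j)$ when $j$ is a sum of independent bits with means $y_1,\dots,y_k$. It is a multilinear function from $[0,1]^k$ to $[0,1]$.

\begin{lemma}\label{lem:gate}
For every $k\ge0$, all first partial derivatives of $g_k$ lie in $[0,q]$, and $g_k(\rho,\dots,\rho)\le\rho_0$.
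\end{lemma}

\begin{proof}
A partial derivative is an average of increments $f_k(j+1)-f_k(j)$. Each increment is one of $0$, $1-q$, $q$, $\tau(1-q)$, $1-\tau$ and $\tau q$, and these lie in $[0,q]$.

Note that $\rho_0=\frac12-0.35\beta$. We have $g_0=\frac12-\frac\beta2$ and $g_1(\rho)=\tau(1-q)+(1-\tau)\rho\le\frac12-\frac{3\beta}8$. For $k\ge2$, raise the error probability of the private signal from $1-q$ to $\rho$. The agent now takes the majority of $k+1\ge3$ independent votes with error probability $\rho$. By exchangeability, a tie is resolved wrongly with probability $\frac12$. The error probability of such a majority is nonincreasing in the number of votes (Condorcet's jury theorem). So it is at most $3\rho^2-2\rho^3=\frac12-\frac{3\beta}8+\frac{\beta^3}{32}\le\rho_0$.
\end{proof}

\medskip\noindent\textbf{Cut the short cycles.}
Under condition (b), neighborhoods need not be trees. We will cut some edges and assume that each cut edge reports a mistake. Under condition (a) nothing is cut, and all the weights below are zero.

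Let $C$ be a set of edges of an acyclic digraph $H$. Define \emph{weights} of edges and vertices recursively by
\begin{equation}\label{eq:weights}
\omega(xw)=\begin{cases}1&\text{if } xw\in C,\\ \omega(x)&\text{otherwise,}\end{cases}
\qquad\quad \omega(w)=q\max_{xw\in E(H)}\omega(xw),
\end{equation}
where $xw$ is an edge from $x$ to $w$ and an empty maximum is $0$. Edges and vertices outside $H$ have weight $0$. We call $C$ \emph{scattered in $H$} if every vertex has at most one incoming edge of weight greater than $\delta$.

Given a set $C_0$ of edges of a subgraph $D'$ of $D$, let $H_v$ be the union of the directed paths of length at most $2r$ in $D'-C_0$ that end at $v$. A \emph{cut system} for $D'$ consists of a set $C_0$ scattered in $D'$ and, for each vertex $v$, a set $C_v$ scattered in $H_v$, such that:
\begin{enumerate}
\item[(C1)] each vertex has at most one directed path of length at most $2r$ to $v$ in $H_v-C_v$;
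\item[(C2)] every edge entering $v$ has weight at most $\delta$ with respect to $C_v$.
\end{enumerate}
We write $\omega_0$ and $\omega_v$ for the weights defined by $C_0$ in $D'$ and by $C_v$ in $H_v$.

\begin{lemma}\label{lem:cut}
Let $n$ be large. Under (a), $D$ has a cut system. Under (b), every spanning subgraph of $D$ with in-degrees at most $K$ has a cut system.
\end{lemma}

Under (a), empty sets work, because two paths violating (C1) would give a cycle of length at most $4r<5\log_2\log_2 n$. The proof under (b) is in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Bound each mistake by a local supermartingale.}
The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $n$ be large, and run the majority rule on a spanning subgraph $D'$ of $D$ that has a cut system. If a vertex has $k\ge1$ in-neighbors in $D'$, then the probability that at least $(k-1)/2$ of them err is at most $2e^{-\beta^2k/8}+n^{-4}$.
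\end{lemma}

\begin{proof}
\emph{Step 1: the trees.} By (C1), the directed paths of length at most $2r$ that end at $v$ and avoid $C_0\cup C_v$ form a tree $T_v$ rooted at $v$. Children act before their parents. If $w$ has depth less than $2r$ in $T_v$, then each edge $xw$ of $D'$ either belongs to $C_0\cup C_v$, or is an edge of $H_v$ joining $w$ to its child $x$.

Call $(v,u)$ a \emph{pair} if $u$ has depth exactly $r$ in $T_v$. There are at most $n^2$ pairs. Let $S(v,u)$ be the tree of directed paths of length at most $r$ that end at $u$ and avoid $C_0\cup C_v\cup C_u$. Its vertices of depth less than $r$ are \emph{interior}, and those of depth $r$ form its \emph{boundary}. A vertex of depth $i$ in $S(v,u)$ has depth $i$ in $T_u$. It also lies in the subtree of $T_v$ rooted at $u$, at depth $r+i$ in $T_v$.

If $x$ is a boundary vertex of $S(v,u)$, then $(u,x)$ is a pair, and $S(u,x)$ lies in the subtree of $T_u$ rooted at $x$. This gives the following property.
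\begin{quote}
(D) The interior of $S(v,u)$ and the interiors of the trees $S(u,x)$, for $x$ in the boundary of $S(v,u)$, are pairwise disjoint.
\end{quote}

\smallskip\emph{Step 2: the processes.} At time $t=1,\dots,n$ we reveal $X_t$. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. For each pair $\pi=(v,u)$ we define processes $M_\pi$, $B_\pi$, and $Z_w=Z^\pi_w$ for $w\in S(v,u)$. The definition is by induction on $t$, and for each $t$ by induction on $u$. It uses the concave function
\[
\varphi(y)=y+4\delta y(1-y),
\]
which maps $[0,1]$ to itself and satisfies $y\le\varphi(y)\le y+\delta$ and $0\le\varphi'\le2$ there.
\begin{itemize}
\item For a boundary vertex $x$, let $Z_x(t)=\varphi(M_{(u,x)}(t))$.
\item For an interior vertex $w$ of in-degree $m$, the \emph{input} along an edge $xw$ is $1$ if $xw\in C_0\cup C_v\cup C_u$, and is $Z_x(t)$ otherwise. If $t<w$, let $Z_w(t)$ be $g_m$ applied to these inputs. If $t\ge w$, let $Z_w(t)=X_w$.
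\item Start from $M_\pi(0)=\min\{1,Z_u(0)+\delta\}$ and $B_\pi(0)=0$. If $t$ is an interior vertex of $S(v,u)$, add the increment $Z_u(t)-Z_u(t-1)$ to $M_\pi$, except that $M_\pi$ is truncated at $1$ and never moves once it equals $1$. At all other times, add this increment to $B_\pi$.
\end{itemize}
Thus $M_\pi$ records the effect of nearby agents on $Z_u$, and $B_\pi$ records the effect of distant ones. Let $t^*$ be the first time at which $B_\pi>\delta$ for some pair $\pi$, with $t^*=\infty$ if there is none. All the processes $Z$, $M$ and $B$ are stopped at $t^*$.

By construction,
\begin{equation}\label{eq:identity}
M_\pi(t)=1\qquad\text{or}\qquad M_\pi(t)=Z_u(t)+\delta-B_\pi(t).
\end{equation}
When $M_\pi$ moves, we have $B_\pi(t)=B_\pi(t-1)\le\delta$. So all values of $M$ and $Z$ stay in $[0,1]$, and the definition makes sense. It also follows from \eqref{eq:identity} that
\begin{equation}\label{eq:dominate}
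M_{(v,u)}(t)\ge X_u\qquad\text{whenever } u\le t<t^*.
\end{equation}

\smallskip\emph{Step 3: the initial values.} We claim that for every pair $(v,u)$,
\begin{equation}\label{eq:initial}
M_{(v,u)}(0)\le\rho_0+2\delta+\omega_0(u)+\omega_v(u).
\end{equation}
Use induction on $u$, and write $\bar\omega=\omega_0+\omega_v+\omega_u$. We show from the leaves up that every vertex $x$ of $S(v,u)$ has $Z_x(0)\le\rho_0+3\delta+\bar\omega(x)$. For a boundary vertex, this follows from \eqref{eq:initial} for the pair $(u,x)$. Let $w$ be interior, and suppose that the bound holds for its children. By \eqref{eq:weights}, the input along each edge $xw$ at time $0$ is at most
\begin{equation}\label{eq:input}
\rho_0+3\delta+\bar\omega(xw).
\end{equation}
For a cut edge this holds because $\bar\omega(xw)\ge1$. Since $\rho_0+6\delta=\rho$, an input exceeds $\rho$ by at most the sum of those of its three weights that are greater than $\delta$. Each of the three cut sets is scattered, so it contributes at most one such weight at $w$. Lemma~\ref{lem:gate} and \eqref{eq:weights} now give the stronger bound
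\[
Z_w(0)\le\rho_0+q\Bigl(\max_x\omega_0(xw)+\max_x\omega_v(xw)+\max_x\omega_u(xw)\Bigr)=\rho_0+\bar\omega(w).
\]
Take $w=u$. Since $\omega_u(u)\le\delta$ by (C2), we obtain \eqref{eq:initial}.

\smallskip\emph{Step 4: each $M_\pi$ is a supermartingale.} Fix $\pi=(v,u)$ and a time $t$, and work on the event $\{t\le t^*\}\in\mathcal F_{t-1}$. By (D), at most one vertex $w$ of $S(v,u)$ is affected directly at time $t$. Either $w=t$ is interior, or $w$ is a boundary vertex and $t$ is interior to $S(u,w)$. If there is no such $w$, nothing changes. Otherwise, only the values on the path from $w$ to $u$ change, and the vertices after $w$ on this path have not yet acted. Multilinearity and Lemma~\ref{lem:gate} give
\begin{equation}\label{eq:slope}
Z_u(t)-Z_u(t-1)=I\cdot\bigl(Z_w(t)-Z_w(t-1)\bigr),\qquad 0\le I\le q^{\operatorname{depth}(w)},
\end{equation}
where $I$ is $\mathcal F_{t-1}$-measurable.

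Suppose that $w=t$ is interior. At time $t-1$, the input along each edge $xw$ is at least $X_x$. This is clear for cut edges and for interior children, and for boundary children it follows from \eqref{eq:dominate} and $\varphi(y)\ge y$. By monotonicity,
\begin{equation}\label{eq:near}
\EE[Z_w(t)\mid\mathcal F_{t-1}]=\EE[X_w\mid\mathcal F_{t-1}]\le Z_w(t-1).
\end{equation}
These are the only times at which $M_\pi$ moves, and truncation can only lower an increment. Hence $M_\pi$ is a supermartingale.

\smallskip\emph{Step 5: distant agents rarely matter.} Now suppose that the vertex $w$ in \eqref{eq:slope} is on the boundary. Write $y=M_{(u,w)}(t-1)$, $\Delta=M_{(u,w)}(t)-y$, and
\[
Y=Z_w(t)-Z_w(t-1)=\varphi(y+\Delta)-\varphi(y)=\varphi'(y)\Delta-4\delta\Delta^2.
\]
Step 4 gives $\EE[\Delta\mid\mathcal F_{t-1}]\le0$. Since $|Y|\le2|\Delta|$, we get
\begin{equation}\label{eq:far}
\EE[Y\mid\mathcal F_{t-1}]\le-\delta\,\EE[Y^2\mid\mathcal F_{t-1}].
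\end{equation}
The increment of $B_\pi$ is $IY$, with $0\le I\le q^r$ and $|Y|\le1$. Put $\lambda=\delta q^{-r}$, so that $\lambda I\le\delta$. Using $e^z\le1+z+z^2$ for $|z|\le1$, as in the usual proof of martingale tail bounds~\cite{Freedman}, we find
\[
\EE[e^{\lambda IY}\mid\mathcal F_{t-1}]\le1+\lambda I\,\EE[Y+\delta Y^2\mid\mathcal F_{t-1}]\le1.
\]
So $e^{\lambda B_\pi}$ is a supermartingale starting at $1$, and $\PP(B_\pi(n)>\delta)\le e^{-\lambda\delta}$. As $q\le0.55$, we have $q^{-r}\ge(\log_2 n)^{1.03}$. Since the processes are stopped at $t^*$, a union bound over the pairs gives, for large $n$,
\begin{equation}\label{eq:failure}
\PP(t^*<\infty)\le n^2\exp(-\delta^2q^{-r})\le n^{-4}.
\end{equation}

\smallskip\emph{Step 6: the given vertex.} Let $v$ be the vertex in the statement. Let $S(v,v)$ be the part of $T_v$ of depth at most $r$, and define the processes $Z_w$ on it as in Step 2, with $u=v$. Property (D) and the estimates \eqref{eq:input}--\eqref{eq:far} hold for this tree with the same proofs.

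For $t<v$, let $\Phi(t)$ be the probability that $k$ independent bits, whose means are the inputs of $v$ at time $t$, sum to at least $(k-1)/2$. This is a nondecreasing multilinear function of the inputs. At each time at most one input changes, and by \eqref{eq:near} and \eqref{eq:far} the change has nonpositive conditional mean. So $\Phi$ is a nonnegative supermartingale. If $t^*=\infty$, then at time $v-1$ the input along each edge $xv$ is at least $X_x$. In that case the event in the statement forces $\Phi(v-1)=1$. The probability of that event is therefore at most $\Phi(0)+n^{-4}$.

By \eqref{eq:input} and (C2), the input along $xv$ at time $0$ is at most $\rho_0+5\delta+\omega_0(xv)$. As $C_0$ is scattered, all inputs but at most one are at most $\rho$. Markov's inequality for $z^{\Bin(k-1,\rho)}$ with $z=(1-\rho)/\rho$ gives
\[
\Phi(0)\le\PP\Bigl(\Bin(k-1,\rho)\ge\frac{k-3}2\Bigr)\le z\,\bigl(4\rho(1-\rho)\bigr)^{(k-1)/2}\le2e^{-\beta^2k/8},
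\]
because $4\rho(1-\rho)=1-\beta^2/4$ and $\beta\le\frac1{10}$.
\end{proof}

\medskip\noindent\textbf{Count the mistakes.}
It remains to deal with large in-degrees under (b), and to sum over the agents.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An agent with $k$ in-neighbors can err only if at least $(k-1)/2$ of them do. Under (a), the bound \eqref{eq:agent} is thus immediate from Lemmas~\ref{lem:cut} and~\ref{lem:key}.

Assume (b). Call an agent \emph{heavy} if its in-degree exceeds $K$. Obtain $D'$ from $D$ by deleting all edges that enter heavy agents, and let $X'$ be the process on $D'$ generated by the same variables $U_v$. By monotonicity, $X_x\le X'_x$ for every $x$ before the first heavy agent that errs in $X$, and for every $x$ if there is no such agent.

Suppose that $v$ is the first heavy agent to err, and that it has $k$ in-neighbors in $D$. Then at least $(k-1)/2$ of them err in $X'$. Arrange these in-neighbors in a cyclic order fixed in advance. By averaging, one of the $k$ intervals of length $K$ contains at least $(K-1)/2$ agents who err in $X'$. For a fixed $v$ and a fixed interval, restore to $D'$ the $K$ edges from the interval to $v$. This does not affect the agents before $v$. By Lemmas~\ref{lem:cut} and~\ref{lem:key}, the interval contains that many mistakes with probability at most $2e^{-\beta^2K/8}+n^{-4}\le3n^{-4}$.

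So with probability at least $1-3n^{-2}$, no heavy agent errs and $X\le X'$ everywhere. This proves \eqref{eq:agent} for heavy agents. For the others it follows by applying Lemma~\ref{lem:key} to $D'$.

Finally, color $G$ greedily in the order $\sigma$ with colors $0,1,2,\dots$. An agent of color $i$ has at least $i$ earlier neighbors, and each color is used at most $\alpha(G)$ times. Hence
\[
W(G)\le1+2\alpha(G)\sum_{i\ge0}e^{-\beta^2i/8}\le1+2\alpha(G)\bigl(1+8\beta^{-2}\bigr)\le17\beta^{-2}\alpha(G).
\]
The lower bound is \eqref{eq:alpha}.
\end{proof}

\subsection{Graphs of Large Girth}

Theorems~\ref{thm:girth} and~\ref{thm:main} together locate the girth at which independent sets become the only obstacle.

\begin{corollary}
Under the majority rule, a family of graphs with girth at least $5\log_2\log_2 n$ is order-proof if and only if $\alpha(G)=o(n)$. This is false if $5$ is replaced by $\frac14$.
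\end{corollary}

Families with this girth and with $\alpha(G)=o(n)$ exist by the construction of Erd\H{o}s~\cite{Erdos}, which is recalled in the proof of Theorem~\ref{thm:girth}. On these graphs, the ordering of Theorem~\ref{thm:bayes} leads Bayesian agents to $\Omega(n)$ mistakes and majority voters to $o(n)$.

\subsection{\ER{} Graph}\label{sec:er}

Let $G\sim G(n,p)$ and $d=np$. If $d=O(1)$, then a linear number of vertices are isolated and no ordering works~\cite{LCLG}. We treat two further ranges.

\subsubsection{$d\to\infty$ and $d\le n^{\eps/2}$: order-proof learning}

\begin{proposition}\label{prop:er-good}
If $d\to\infty$ and $d\le n^{\eps/2}$, then with high probability $W(G)=\Theta(n\ln d/d)$, where the implied constants depend only on $q$.
\end{proposition}

\begin{proof}
Let $s\le\exp((\ln\ln n)^3)=n^{o(1)}$. The expected number of $s$-vertex sets that span more than $(1+\eps)s$ edges is at most
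\[
n^s(s^2p)^{(1+\eps)s}\le\bigl(n^{-\eps(1-\eps)/2+o(1)}\bigr)^s.
\]
The sum over $s$ tends to zero, so condition (b) holds with high probability. For $d\to\infty$ and $d=o(n)$, Frieze~\cite{Frieze} proved that $\alpha(G)=(2+o(1))\,n\ln d/d$ with high probability. Now apply Theorem~\ref{thm:main}.
\end{proof}

Taking $d=n^{\eps/2}$ and comparing with the adaptive schedule of~\cite{CKP}, recalled in Section~\ref{sec:challenges}, gives a polynomial gap.

\begin{corollary}\label{cor:gap}
Let $\tau=1$. For every $q\in(\frac12,1)$ and all large $n$, there is an $n$-vertex graph on which an adaptive schedule produces at least $(1-q)^2n$ expected mistakes, while every fixed ordering produces $O(n^{1-\eps/2}\ln n)$.
\end{corollary}

\subsubsection{$d\ge n^{1/j}$: no order-proof learning}

Put $j=\max\{2,\lfloor\ln\frac1{4\beta}\rfloor\}$. When signals are weak, the influence of one agent outweighs the pull of the truth for about $\ln(1/\beta)$ steps. If these steps reach enough agents for everyone else to see many of them, that agent can mislead the network.

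\begin{proposition}\label{prop:er-bad}
If $d\ge n^{1/j}$, then with high probability $W(G)=\Omega(n)$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. The exponents $\eps/2$ and $1/j$ are both within absolute constant factors of $1/\ln\frac2{2q-1}$, for all $q\in(\frac12,1)$. They are positive, and they tend to zero as $q\to\frac12$. Passing to subsequences for the negative direction, we obtain the following.

\begin{corollary}
Under the majority rule, $G(n,p)$ is order-proof for every $q\in(\frac12,1)$ if and only if $np\to\infty$ and $np=n^{o(1)}$.
\end{corollary}

\section{Conclusions}

Under a fixed hostile ordering, the two models of~\cite{LCLG} behave very differently. Bayesian agents pass on any action that is better than a private signal, and on every graph some ordering makes them fail. Majority voters on a locally sparse graph are hurt only by independent sets.

Our results are asymptotic, and the proofs need very large $n$. Three constants remain undetermined: the leading constant in the girth threshold, the exact exponent for $G(n,p)$ at a given $q$, and the smallest possible value of $W(G)/n$ for Bayesian agents. We do not know whether any large graph does better than the complete graph in the last problem.

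\appendix

\section{Proofs in Section~\ref{sec:challenges}}\label{app:challenges}

We begin with three facts about Bayesian agents. The first is the standard improvement principle; see~\cite{ADLO} and~\cite[Proposition~1]{LCLG}.

\begin{lemma}\label{lem:facts}
Under the Bayesian model, the following hold for every agent $w$.
\begin{enumerate}
\item[(1)] $\ell(w)\ge q$, and $\ell(w)\ge\ell(u)$ for every earlier neighbor $u$.
\item[(2)] If $w$ has at least two earlier neighbors, then $\ell(w)>q$.
\item[(3)] Suppose that $w$ has an earlier neighbor, and that all its earlier neighbors almost surely take the action $a_c$ of an agent $c$ with $\ell(c)>q$. Then $a_w=a_c$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) holds because $w$ could follow its signal or copy $u$.

For (2), let $u$ and $u'$ be earlier neighbors, with $u$ before $u'$. By (1) we may assume that $\ell(u)=\ell(u')=q$. Following its signal is then an optimal rule for $u'$. So after every observation of positive probability, $u'$ follows its signal with probability at least $\tau$. That signal differs from $a_u$ with positive probability, and hence $\PP(a_u\ne a_{u'})>0$. The majority of $a_u$, $a_{u'}$ and $s_w$ is correct with probability $q+(q-\frac12)\PP(a_u\ne a_{u'})>q$.

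For (3), note that the model is symmetric under exchanging $0$ and $1$. So $a_c$ is correct with probability $\ell(c)$ under either value of $\theta$. Its likelihood ratio exceeds that of $s_w$, and the two are independent given $\theta$.
\end{proof}

Call a connected graph on $h$ vertices \emph{thin} if all its degrees are less than $h/100$. A \emph{claw} is a set consisting of a vertex, its center, and three of its neighbors. These neighbors may be adjacent to each other.

\begin{lemma}\label{lem:claw}
Let $H$ be a thin graph on $h$ vertices. Then either $\alpha(H)\ge h/6$, or there is a claw $P$ such that $H-N[P]$ has a component with at least $h/4$ vertices.
\end{lemma}

\begin{proof}
Take a maximal family $\mathcal P$ of disjoint claws. The uncovered vertices induce a graph of maximum degree at most $2$. If there are at least $h/2$ of them, then $\alpha(H)\ge h/6$. So assume that more than $h/2$ vertices are covered, which gives $|\mathcal P|>h/8$. Fix $P_0\in\mathcal P$, with center $z$.

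Suppose that the center of some $P\in\mathcal P$ is at distance at least $5$ from $z$. Then $N[P]$ and $N[P_0]$ are disjoint connected sets. A shortest path from any vertex to their union meets only one of them. So every vertex lies in the component of $H-N[P]$ containing $N[P_0]$, or in the component of $H-N[P_0]$ containing $N[P]$. One of these components has at least $h/2$ vertices.

Otherwise every covered vertex is within distance $5$ of $z$. For each of them, fix a path to $z$ with at most $6$ vertices. Every vertex of $N[P]$ has a neighbor in $P$, so a given vertex lies in $N[P]$ for fewer than $h/100$ of the claws in $\mathcal P$. For a uniformly random $P\in\mathcal P$, a given path therefore meets $N[P]$ with probability at most $6\cdot8/100<1/2$. Hence for some $P$, at least $h/4$ of the paths avoid $N[P]$. Their starting vertices lie in the component of $z$.
\end{proof}

By a \emph{partial ordering} we mean an ordering of some of the agents. The remaining agents act afterwards and have no effect on them. Call an agent \emph{poor} if it errs with probability at least $(1-q)^2$.

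\begin{lemma}\label{lem:thin}
Every thin graph $H$ on $h$ vertices has a partial ordering with at least $h/6$ poor agents.
\end{lemma}

\begin{proof}
If $\alpha(H)\ge h/6$, use a maximum independent set. Otherwise take a claw $P$ and a component $Q$ of $H-N[P]$ as in Lemma~\ref{lem:claw}. Since $H$ is connected, some $c\in N[P]\setminus P$ has a neighbor in $Q$.

If $c$ has at least two neighbors in $P$, let two of them act, and then $c$. Suppose instead that $c$ has exactly one neighbor $x$ in $P$. Order $P$ so that $x$ is last and the center comes after at least two other vertices, and then let $c$ act. By Lemma~\ref{lem:facts}, we have $\ell(x)>q$ and $a_c=a_x$.

In both cases $\ell(c)>q$, and $a_c$ is determined by at most four signals and the tie-breaking coins. The best guess from four signals errs with probability $(1-q)^2(1+2q)$, so $c$ is poor. Now order $Q$ by a graph search from $c$. No vertex of $Q$ has a neighbor in $P$. By Lemma~\ref{lem:facts}(3) and induction, every agent in $Q$ copies $c$ and is poor.
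\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Components can be ordered separately, so we assume that $G$ is connected. We look for a partial ordering with at least $n/10600$ poor agents. By Lemma~\ref{lem:thin}, we may assume that some vertex $z$ has degree at least $n/100$. Consider the components of the graph induced by $N(z)$. Let $n_1$ be the total size of the thin ones and $n_2$ the total size of the others, so that $n_1+n_2\ge n/100$.

Our first partial ordering omits $z$ and applies Lemma~\ref{lem:thin} to each thin component. It has at least $n_1/6$ poor agents.

The second one starts with $z$. In each component $J$ that is not thin, choose a vertex $z_J$ whose set $A_J$ of neighbors in $J$ has size at least $|J|/100$. Let $z_J$ act, and then $A_J$ in any order. The agent $z_J$ sees only $z$. So the event $\mathcal E=\{a_z=a_{z_J}=1\}$ satisfies
\[
\frac{\PP(\mathcal E\mid\theta=1)}{\PP(\mathcal E\mid\theta=0)}=\frac{q\,(1-\tau(1-q))}{(1-q)(1-\tau q)}>\frac q{1-q}.
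\]
An agent in $A_J$ sees $z$, $z_J$, some earlier members of $A_J$, and nobody else. Suppose inductively that all earlier members take action $1$ on $\mathcal E$. Then the event that this agent sees only ones is exactly $\mathcal E$, so on $\mathcal E$ it takes action $1$ whatever its signal is. The same holds with $0$ and $1$ exchanged. Hence every agent in $A_J$ errs with probability at least $(1-q)(1-\tau q)\ge(1-q)^2$. This gives at least $n_2/100$ poor agents.

Finally, $\max\{n_1/6,\ n_2/100\}\ge(n_1+n_2)/106\ge n/10600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Let $N$ be large and let $g=\lceil0.3\log_2\log_2N\rceil$. The graph consists of a single agent $y$, a chain of layers, and a graph $Q$ that contains almost all the vertices. They act in this order, and the chain acts layer by layer.

\smallskip\emph{The chain.} By a theorem of Erd\H{o}s and Sachs~\cite{ES}, there is a $4$-regular graph $F$ of girth at least $g$ with $m\le3^g$ vertices. Orient it along Euler tours, so that all in-degrees and out-degrees are $2$. Layer $i\ge0$ is $V(F)\times\{i\}$, and we join $(x,i)$ to $(x',i+1)$ for every arc $x\to x'$. The projection to $F$ is injective on each neighborhood, so it maps cycles to closed non-backtracking walks. Hence the chain has girth at least $g$.

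After layer $0$ come $\lceil\sqrt N\rceil$ \emph{rounds} of $gm$ layers each. Define subsets $A_0,\dots,A_{gm}$ of $V(F)$ as follows. Let $A_0=\emptyset$, and let $A_i$ be the set of out-neighbors of $A_{i-1}$. If $g$ divides $i$ and this set is not all of $V(F)$, add one more vertex $x_i$ to it, and join $y$ to the copy of $x_i$ in the $i$th layer of every round. By counting arcs, every set has at least as many out-neighbors as elements. Therefore $A_{gm}=V(F)$.

Call a round \emph{successful} if, for every $i$, all copies of $A_i$ in its $i$th layer have signal $s_y$ and have tie-breaking coins that tell them to follow their signals. In a successful round, all these agents take the action $a_y=s_y$, by induction on $i$. Indeed, a copy of $x_i$ has at least two of its four votes equal to $s_y$, and each of the others has at least two of its three. So the whole last layer of the round agrees with $y$. All later layers then agree with $y$ too, since each of their agents sees at least two actions and all of these equal $s_y$.

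Given $\theta$ and $s_y$, the rounds are successful independently, each with probability at least $((1-q)/2)^{gm^2}$. This is $N^{-o(1)}$, because $0.3\log_2 9<1$ gives $gm^2\le g9^g=o(\log N)$. So with high probability some round is successful.

\smallskip\emph{The graph $Q$.} Following Erd\H{o}s~\cite{Erdos}, draw $G(N,N^{1/g-1})$. The expected number of cycles shorter than $g$ is at most $gN^{1-1/g}=o(N)$. By a first moment bound, the independence number is at most $4N^{1-1/g}\ln N$ with high probability. Deleting a vertex from each short cycle of a suitable outcome leaves a graph $Q$ with at least $N/2$ vertices, girth at least $g$, and $\alpha(Q)\le4N^{1-1/g}\ln N$.

Order $Q$ arbitrarily. The vertices with at most one earlier neighbor in $Q$ induce a forest, so there are at most $2\alpha(Q)$ of them. Extend the chain by $4g\alpha(Q)$ layers after the last round, and join each of these vertices to two vertices of the extension. For each such edge, use a different layer with index divisible by $g$. Now every agent in $Q$ has at least two earlier neighbors. If some round is successful, then by induction all of $Q$ takes the action $s_y$.

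\smallskip\emph{Size and girth.} The number of vertices outside $Q$ is $O(gm^2\sqrt N+gm\,\alpha(Q))$. This is $o(N)$, since $gm$ is polylogarithmic in $N$ and $N^{1/g}$ grows faster than every power of $\log N$. Thus the whole graph $G$ has $n=\Theta(N)$ vertices, all but $o(n)$ of them lie in $Q$, and $\alpha(G)=o(n)$.

The edges that leave the chain do so from distinct layers, whose indices are divisible by $g$. A cycle that lies neither in the chain nor in $Q$ contains a path in the chain between two of these layers, and so has length at least $g$. Hence the girth of $G$ is at least $g\ge\frac14\log_2\log_2n$.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

For Lemma~\ref{lem:cut} we use the familiar fact that sparse graphs of large girth contain long paths of degree-two vertices (see, for example,~\cite{GGH}). We prove the form that we need. Cycles and girth always refer to the underlying undirected graph.

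\begin{lemma}\label{lem:threads}
Let $R\ge1$ be an integer. Let $H$ be a graph of girth greater than $10R$ in which every subgraph on $s$ vertices has at most $(1+\frac1{30R})s$ edges, and let $v$ be a vertex of $H$. Then there is a set $C$ of edges such that $H-C$ is a forest, and every path that contains two edges of $C$, or contains $v$ and an edge of $C$, has more than $2R$ edges.
\end{lemma}

\begin{proof}
Use induction on the number of edges, the case of no edges being trivial. It suffices to consider paths that start with an edge of $C$ and finish either with another edge of $C$ or at $v$. Call these paths \emph{critical}.

If a vertex other than $v$ has degree one, delete its edge and take the set $C$ given by induction. The deleted edge lies on no cycle and on no critical path, so this set works for $H$.

Otherwise we claim that $H$ has a \emph{thread}: a path with $4R+1$ edges whose internal vertices have degree two and differ from $v$. Let $J$ be a component with at least one edge. It has at most one leaf, so it contains a cycle. If $J$ is a cycle, the claim follows from the girth bound. If not, let $A$ consist of the vertices of $J$ of degree at least three, together with $v$ if $v\in J$. The edges of $J$ split into $m$ paths, possibly closed, with ends in $A$ and no internal vertex in $A$. If there is no thread, then each of them has at most $4R+1\le5R$ edges. Put
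\[
x=|E(J)|-|V(J)|=m-|A|\ge0.
\]
Counting degrees gives $2m\ge3|A|-2$, so $m\le3x+2$ and $|E(J)|\le5R(3x+2)$. If $x=0$, this contradicts the girth bound. If $x\ge1$, it gives $|V(J)|\le25Rx$, which contradicts $x\le|V(J)|/(30R)$. This proves the claim.

Delete the edges of a thread, apply induction, and add the middle edge of the thread to the resulting set $C$. Then $H-C$ is a forest. A critical path that uses no edge of the thread is long enough by induction. A critical path that uses an edge of the thread must use the middle edge, since otherwise it would end at an internal vertex of the thread with an edge outside $C$. It also contains a vertex that is not internal to the thread. So it contains the middle edge and all $2R$ thread edges on one side of it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut} under condition (b)]
Let $D'$ be a spanning subgraph of $D$ with in-degrees at most $K$. Let $R$ be the least integer with $q^R\le\delta$. Since $q\le0.55$, we have $R\le2\ln(60/\beta)$, and so $\eps\le1/(30R)$.

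For an edge set $C$, a \emph{$C$-path} is a directed path whose first edge, and no other, belongs to $C$. By \eqref{eq:weights}, an edge of weight greater than $\delta$ is the last edge of a $C$-path of length at most $R$. So if $C$ is not scattered, then two $C$-paths of length at most $R$ enter some vertex along different edges. There are two possibilities.
\begin{enumerate}
\item[(1)] The paths have the same first edge. Then their remaining edges contain a cycle of length at most $2R$ that avoids $C$.
\item[(2)] The paths have different first edges. Then two edges of $C$ lie on an undirected path with at most $2R$ edges.
\end{enumerate}

Form $C_0$ by choosing one edge from each cycle of $D'$ of length at most $10R$. This excludes (1). In case (2), the two edges were chosen for different cycles. These cycles and the path form a connected graph with at most $22R$ edges, and with more edges than vertices. As $\eps\le1/(30R)$, this contradicts (b). So $C_0$ is scattered.

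Each $H_v$ has girth greater than $10R$ and has at most $K^{2r+1}=\exp(O((\ln\ln n)^2))$ vertices. For large $n$, condition (b) allows us to apply Lemma~\ref{lem:threads} to $H_v$ and $v$. Let $C_v$ be the resulting set. Since $H_v-C_v$ is a forest, (C1) holds and case (1) is excluded. The bound on path lengths excludes case (2), so $C_v$ is scattered. It also shows that every $C_v$-path ending at $v$ has more than $2R$ edges, which gives (C2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:er-bad}]
Suppose first that $d\ge\sqrt n$. Feige, Krivelevich and Reichman~\cite{FKR} proved that if $p\ge C(n\ln n)^{-1/2}$, for a suitable constant $C$, then with high probability $G(n,p)$ has a contagious set of size two in two-neighbor bootstrap percolation. That is, there is an ordering in which every vertex after the first two has at least two earlier neighbors. If the first two signals are wrong, then everyone errs. So $W(G)\ge(1-q)^2n$.

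Now let $n^{1/j}\le d<\sqrt n$. Then $j\ge3$, so $\beta=2q-1$ and $e^{-j}\ge4\beta$. Let $A$ be a large constant depending on $\beta$, and put $b=\lceil(A/p)^{1/j}\rceil$. Then $b\to\infty$ and $b=o(d)$. Let $F$ be the complete $b$-ary tree of depth $j$, with one extra leaf attached to each non-root vertex. It has $(2+o(1))b^j=(2+o(1))A/p$ vertices. Split $V$ into sets $V_1$ and $V_2$ with $|V_1|=\lfloor n/2\rfloor$.

\smallskip\emph{Find an induced copy of $F$ in $V_1$.} Number the vertices of $F$ so that parents come before children, and embed them in this order, starting at an arbitrary vertex. Take independent bits $\xi(x,i)$ with mean $p$, for $x\in V_1$ and $i\le|F|$. When vertex $i$ is embedded, reveal its edge to each unused $x\in V_1$ according to $\xi(x,i)$.

Say that $x$ \emph{matches} $i\ge2$ if, among the indices $i'<i$, we have $\xi(x,i')=1$ exactly when $i'$ is the parent of $i$. The number of matches of $i$ is binomial, with mean at least $|V_1|\,p(1-p)^{|F|}=\Omega(d)$. By a Chernoff bound, with high probability every $i$ has $\Omega(d)$ matches. Two indices with a common match have the same parent. So at most $b+1$ matches of $i$ have been used before its turn, by its siblings and by the root. As $b=o(d)$, we can always embed $i$ at an unused match. The resulting copy is induced.

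\smallskip\emph{Spread the root's mistake through $F$.} The ordering starts with the root, then the extra leaves, and then the $b$-ary tree level by level. Each non-root vertex of the $b$-ary tree sees exactly its parent and its extra leaf. Condition on $\theta$ and on the root being wrong. If $(1+\mu_i)/2$ is the error probability at depth $i$ of the $b$-ary tree, then $\mu_0=1$ and
\[
\mu_{i+1}=\frac{1-\beta^2}2\,\mu_i-\beta.
\]
Since $1/e\le(1-\beta^2)/2\le1/2$, we get $\mu_j\ge e^{-j}-2\beta\ge2\beta$. The last level and its extra leaves make up all but a vanishing fraction of $F$, and an extra leaf errs with probability $(1-\beta)/2$. So the expected fraction of mistakes in $F$ is at least $\frac12+\frac\beta4-o(1)$. The $b$ branches at the root are independent and identically distributed. Hence this fraction is at least $\frac12+\frac\beta5$ with high probability.

\smallskip\emph{Spread it to $V_2$.} Next let $V_2$ act in a fixed order, revealing the edges from each agent to the earlier agents at its turn. The rest of $V_1$ goes last. Suppose that $s\ge A/p$ agents have acted, and that at least $(\frac12+\frac\beta8)s$ of them have erred. For the next agent, the number of wrong neighbors minus the number of correct ones has mean at least $\beta sp/4$ and variance at most $sp$. If $A$ is large enough, Chebyshev's inequality shows that this difference is at least $2$ with probability at least $\frac34$. In that case the agent errs.

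So the number of mistakes minus $(\frac12+\frac\beta8)s$, as long as it is nonnegative, dominates a random walk with bounded steps and constant positive drift. It starts at $\Omega(|F|)$, which tends to infinity, so with high probability it never becomes negative. Then at least $n/4$ agents err.

These probabilities are over both the graph and the signals, given that the root is wrong, and the ordering does not depend on the signals. By Markov's inequality, with high probability the graph and its ordering are such that at least $n/4$ agents err with conditional probability $1-o(1)$. Hence $W(G)\ge(1-q-o(1))\,n/4$.
\end{proof}

\end{document}
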